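\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\diam}{\operatorname{diam}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\1}{\mathbf{1}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\toP}{\stackrel{\P}{\to}}
\newcommand{\tod}{\stackrel{d}{\to}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\bf Asymptotic Normality of Extremal Random Forests\\
and Tails of Arbitrary Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

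\begin{document}
\maketitle

\section*{Abstract}
The extremal random forest (ERF) of Gnecco, Terefe and Engelke estimates extreme conditional quantiles from a generalized Pareto likelihood weighted by a random forest. Its likelihood equations are known to have a consistent root at a fixed predictor value when the tails are heavy. We prove that the global optimizer is consistent, uniformly in the predictor, for all nonnegative shape parameters. For positive shapes we obtain a uniform rate of convergence and a central limit theorem whose normalization is computed from the forest weights. For negative shapes we show that ERF is in general inconsistent, even if the data are exactly generalized Pareto. Censoring a fixed fraction of the largest exceedances removes this defect: the censored estimator has the same uniform rate and is asymptotically normal for every real shape parameter. This yields confidence intervals for conditional quantiles far beyond the largest observations. The theory allows finitely many trees, a penalty on the shape, and a threshold fitted by a quantile forest on the same sample.

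{\it Keywords:} asymptotic normality; censored likelihood; extreme quantiles; generalized Pareto distribution; random forests.

\section{Introduction}\label{sec:intro}

Risk assessment often calls for the quantile $Q_x(\tau)$ of a response $Y\in\R$, given predictors $X=x\in\R^p$, at a level $\tau$ so high that hardly any observation exceeds it. A standard approach is to estimate the quantile at an intermediate level $\tau_n<\tau$ and to extrapolate with the generalized Pareto distribution (GPD), which approximates the law of the exceedances \citep{balkema,pickands}. The extremal random forest (ERF) of \citet{gte} fits the GPD scale $\sigma(x)$ and shape $\xi(x)$ by a local likelihood whose weights come from a generalized random forest \citep{atw}. We refer to \citet{egs} for a survey of related methods.

The main theorem of \citet{gte} concerns heavy tails, $\xi(\cdot)>0$, and a fixed point $x$. It states that if the intermediate quantile is estimated uniformly consistently, then with probability tending to one the likelihood equations have a root, and that this root is consistent. Two questions remain.

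The first question is how accurate the estimator is. The theorem gives no rate and no limit law, and it does not say that the consistent root is the optimizer. Without predictors these matters are settled: see \citet{drees} for asymptotic normality and \citet{dpr} for the global optimizer. With predictors, limit laws are available for kernel methods \citep{bg,dgg} and additive models \citep{yoshida}, and there are error bounds for a single regression tree \citep{farkas}. For forests, the closest result we know of is by \citet{vida}, who study the block maxima analogue of ERF. They obtain a consistent local optimizer at a fixed point and leave asymptotic normality open. The central limit theorems of \citet{wa} and \citet{atw} do not apply here, because the law of the exceedances changes with the sample size and depends on an estimated threshold.

The second question is what happens when the tail is not heavy. ERF is also used in this case, and without predictors a consistent root exists for every $\xi>-1$ \citep{zhou}. \citet[Remark~2(iii) and Appendix~A.7]{gte} outline how their proof might extend to $\xi(x)\in(-1,0)$, and they leave $\xi(x)=0$ open. \citet{vida} allow $\xi(x)>-1$, but assume that the log-likelihood at the true parameter for $x$ is square integrable at all predictor values. This rules out observations beyond the endpoint that belongs to $x$.

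In this paper we address both questions. We show that the global optimizer of the ERF likelihood is uniformly consistent for $\xi(x)\ge0$, with an explicit rate for $\xi(x)>0$ (Theorem~\ref{thm:cons}). This contains the theorem of \citet{gte}. The range of shapes cannot be enlarged (Theorem~\ref{thm:neg}). A forest gives small but positive weights to distant observations, and a GPD with negative shape has zero likelihood as soon as one of them lies beyond its endpoint. We therefore censor a fraction of the largest exceedances, which restores uniform consistency for every $\xi(x)\in\R$. We then prove asymptotic normality, for ERF itself if $\xi(x)>0$ and for its censored version at every real shape (Theorem~\ref{thm:clt}), and derive confidence intervals for extreme quantiles. We also give conditions under which a quantile forest satisfies the assumption on the intermediate quantile.

Our proofs treat the estimator as a smooth functional of the weighted distribution of the exceedances. We compare this distribution with one built from exact GPD variables, observation by observation, so the threshold may depend on the data in any way. Several ingredients are borrowed. The H\'ajek projection of a forest and the lower bound on its variance follow \citet{wa} and \citet{lj}. Our maximal inequality uses the blocking device of \citet{hoeffding63}, as do \citet{atw}; for uniform consistency of forests away from the tail see \citet{bl} and \citet{qyy}. Without predictors, tail estimation with censored or trimmed top observations has been studied by \citet{bks} and \citet{wx}, among others.

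\section{Background}\label{sec:background}

\subsection{Extreme Value Theory}

The GPD with parameter $\theta=(\sigma,\xi)\in(0,\infty)\times\R$ has hazard rate $1/r_\theta$, where $r_\theta(z)=\sigma+\xi z$. With $\Lambda_\theta(z)=\int_0^z\d y/r_\theta(y)$, its negative log-likelihood at $z\ge0$ is
\begin{equation}\label{eq:ell}
 \ell_\theta(z)=\log r_\theta(z)+\Lambda_\theta(z)=\log\sigma+(1+\xi)\Lambda_\theta(z)
\end{equation}
if $r_\theta(z)>0$, and $\ell_\theta(z)=\infty$ otherwise. We write $G_\xi$ for the GPD with parameter $(1,\xi)$ and $S_\xi(z)=(1+\xi z)_+^{-1/\xi}$ for its survival function. The inverse of $S_\xi$ is the restriction to $(0,1]$ of
\begin{equation}\label{eq:H}
 H_\xi(v)=\frac{v^{-\xi}-1}{\xi}=\int_0^{\log(1/v)}e^{\xi y}\,\d y,\qquad v>0.
\end{equation}
At $\xi=0$ all formulas are read as limits. A distribution with quantile function $Q$ is in the domain of attraction with shape $\xi$ if and only if, for some function $a>0$, $\{Q(1-v/t)-Q(1-1/t)\}/a(t)\to H_\xi(v)$ as $t\to\infty$ for all $v>0$ \citep[Theorem~1.1.6]{dhf}.

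For $q\in[0,1)$ we define
\begin{equation}\label{eq:info}
 I_q(\xi)=\int_q^1g_\xi(v)g_\xi(v)^\top\d v,\qquad g_\xi(v)=v^{\xi}\bigl(1,\ H_\xi(v)\bigr)^\top .
\end{equation}
This is the Fisher information at $(1,\xi)$ of a GPD observation censored at its $(1-q)$-quantile. For $q>0$ it is finite and positive definite for every real $\xi$. For $q=0$ this is so if $\xi>-1/2$, and then
\[
 I_0(\xi)^{-1}=(1+\xi)\begin{pmatrix}2&-1\\-1&1+\xi\end{pmatrix}.
\]

\subsection{Honest Forests and Quantile Regression}\label{sec:forest}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X$ takes values in a compact set $\X\subset\R^p$. We denote by $F_x$ the distribution function of $Y$ given $X=x$.

We use the honest trees of \citet{wa}. For tree $b$, an ordered subsample of size $s$ is drawn without replacement. Its first $\lfloor s/2\rfloor$ indices form the set $\mathcal I_b$. The predictor space is partitioned by recursive axis-parallel cuts. The splitting rule is arbitrary and may use an independent random seed and the whole subsample, except for the responses $Y_i$ with $i\in\mathcal I_b$. Every leaf contains between $\kappa$ and $2\kappa-1$ of the points $X_i$, $i\in\mathcal I_b$, for a fixed $\kappa\ge1$. If $L_b(x)$ is the leaf containing $x$, the tree and forest weights are
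\[
 w_{i,b}(x)=\frac{\1\{i\in\mathcal I_b,\ X_i\in L_b(x)\}}{\#\{j\in\mathcal I_b:X_j\in L_b(x)\}},
 \qquad w_i(x)=\frac1B\sum_{b=1}^Bw_{i,b}(x).
\]
The $B$ trees are independent given the data. We assume $n\le B\le\infty$, where for $B=\infty$ averages over trees are conditional expectations given the data. This \emph{complete forest} uses all subsamples and is the setting of the theory in \citet{gte}.

A forest with weights $w_i'(x)$ estimates conditional quantiles \citep{meinshausen,atw} by
\begin{equation}\label{eq:qrf}
 \hat Q_x(\tau_n)=\inf\Bigl\{y:\sum_{i=1}^nw_i'(x)\1\{Y_i>y\}\le1-\tau_n\Bigr\}.
\end{equation}

\section{Extremal Random Forests with and without Censoring}\label{sec:erf}

\subsection{The Algorithm}

Let $\tau_n=1-k/n$. As in \citet{gte}, the number of exceedances and the subsample size are, up to rounding,
\begin{equation}\label{eq:ks}
 k=n^{\beta_k},\qquad s=n^{\beta_s},\qquad 0<\beta_s<\beta_k<1.
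\end{equation}
Given any estimator $\hat Q_\cdot(\tau_n)$ of the intermediate quantile, form the exceedances $Z_i=(Y_i-\hat Q_{X_i}(\tau_n))_+$ and their weighted distribution
\[
 \hat P_x=\frac{\sum_iw_i(x)\1\{Z_i>0\}\,\delta_{Z_i}}{\sum_iw_i(x)\1\{Z_i>0\}} .
\]
Fix a censoring fraction $q\in[0,1)$. For a probability measure $P$ on $(0,\infty)$ with survival function $\bar P$, let $c(P)=\inf\{z:\bar P(z)\le q\}$ if $q>0$, and $c(P)=\infty$ if $q=0$. Our criterion is
\begin{equation}\label{eq:crit}
 \LL(\theta;P)=\int\ell_\theta\bigl(z\wedge c(P)\bigr)\,\d P(z)-q\log r_\theta\bigl(c(P)\bigr).
\end{equation}
For $q=0$ the last term is absent, and $\LL(\theta;\hat P_x)$ is a positive multiple of the ERF criterion. For $q>0$ we set $\LL(\theta;P)=\infty$ unless $r_\theta(c(P))>0$. By~\eqref{eq:ell}, the criterion is then the negative log-likelihood in which the top fraction $q$ of the mass is only recorded as exceeding $c(P)$.

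We estimate on a compact set $\X_0\subseteq\X$, which may be a single point or all of $\X$. Let $\Xi$ be a compact interval whose interior contains $0$ and $\xi(\X_0)$, with $\Xi\subset(-1,\infty)$ if $q=0$. The scale is left unrestricted, $\Theta=(0,\infty)\times\Xi$. The estimators are
\begin{equation}\label{eq:est}
 \bigl(\hat\sigma(x),\hat\xi(x)\bigr)\in\argmin_{\theta\in\Theta}\LL(\theta;\hat P_x),\qquad
 \hat Q_x(\tau)=\hat Q_x(\tau_n)+\hat\sigma(x)H_{\hat\xi(x)}\Bigl(\frac{1-\tau}{1-\tau_n}\Bigr)
\end{equation}
for $\tau>\tau_n$. Thus $q=0$ gives ERF. For $q>0$ we speak of the \emph{censored ERF}.

\subsection{Consistency}

The first two assumptions concern the conditional tails. They do not restrict the sign of the shape, which may change over $\X$. We write $C_0$ for a fixed constant.

\begin{assumption}[Domain of attraction]\label{ass:doa}
Each $F_x$ is continuous, and strictly increasing where $0<F_x<1$. There are $a_x(t)>0$ and $\xi(x)\in\R$ such that, for each $v>0$ and uniformly in $x\in\X$,
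\[
 D_{x,t}(v):=\frac{Q_x(1-v/t)-Q_x(1-1/t)}{a_x(t)}\to H_{\xi(x)}(v),\qquad t\to\infty .
\]
\end{assumption}

\begin{assumption}[Lipschitz conditions]\label{ass:lip}
For all $x,y\in\X$ and $t\ge2$,
\[
 |\xi(x)-\xi(y)|\le C_0\|x-y\|,\qquad|\log a_x(t)-\log a_y(t)|\le C_0\|x-y\|\log t .
\]
\end{assumption}

With $\phi(z)=\operatorname{sign}(z)\log(1+|z|)$, we measure the error of the GPD approximation by
\begin{equation}\label{eq:A}
 A(t)=\sup_{x\in\X}\ \sup_{0<v\le2}\frac{|\phi(D_{x,t}(v))-\phi(H_{\xi(x)}(v))|}{1+\log^2v},\qquad A_n=A(n/k).
\end{equation}
The two assumptions imply $A_n\to0$; see Lemma~\ref{lem:A}.

\begin{example}\label{ex:hall}
Let $\xi$ and $\varsigma>0$ be Lipschitz. Suppose that $F_x$ is continuous and strictly increasing on its support, and that for some $\rho>0$, uniformly in $x$,
\[
 Q_x(1-1/t)=\mu(x)+\varsigma(x)H_{\xi(x)}(1/t)+O(t^{\xi(x)-\rho}).
\]
With $a_x(t)=\varsigma(x)t^{\xi(x)}$ we get $|D_{x,t}-H_{\xi(x)}|\le Ct^{-\rho}(1+|H_{\xi(x)}|)$ on $(0,2]$. Hence both assumptions hold and $A(t)=O(t^{-\rho})$. Location--scale models with Student, logistic or beta noise are of this form, with positive, zero and negative shape, respectively.
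\end{example}

The next two assumptions concern the threshold and the forest.

\begin{assumption}[Intermediate quantile estimator]\label{ass:thr}
For a deterministic sequence $\eta_n\to0$,
\[
 \sup_{x\in\X}\Bigl|\frac{1-F_x(\hat Q_x(\tau_n))}{1-\tau_n}-1\Bigr|=O_\P(\eta_n).
\]
\end{assumption}

\begin{assumption}[Leaf diameter]\label{ass:leaf}
For some $\gamma>0$ and all large $s$,
\[
 \sup_{x\in\X_0}\P\bigl(\diam(L_b(x)\cap\X)>C_0s^{-\gamma}\bigr)\le C_0s^{-\gamma}.
\]
\end{assumption}

For uniform predictors on a cube, Assumption~\ref{ass:leaf} holds with $\X_0=\X$ if each split leaves at least a fixed fraction of the points on either side and uses each coordinate with probability bounded away from zero; see \citet[proof of Theorem~3]{wa} and \citet[Lemma~1]{gte}. We verify Assumption~\ref{ass:thr} in Proposition~\ref{prop:thr} below. The estimation error is
\[
 \Delta_n(x)=\Bigl(\frac{\hat\sigma(x)}{a_x(n/k)}-1,\ \hat\xi(x)-\xi(x)\Bigr)^\top .
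\]

\begin{theorem}[Uniform consistency and rate]\label{thm:cons}
Suppose that~\eqref{eq:ks} and Assumptions~\ref{ass:doa}--\ref{ass:leaf} hold. With probability tending to one, the minimum in~\eqref{eq:est} is attained for all $x\in\X_0$.
\begin{itemize}
\item[(i)] If $q>0$, or if $q=0$ and $\xi\ge0$ on $\X_0$, then $\sup_{x\in\X_0}\|\Delta_n(x)\|\toP0$ for any choice of minimizers.
\item[(ii)] If $q>0$, or if $q=0$ and $\xi>0$ on $\X_0$, then with probability tending to one the minimizer is unique and solves the first order conditions for all $x\in\X_0$. Moreover,
\begin{equation}\label{eq:rate}
 \sup_{x\in\X_0}\|\Delta_n(x)\|=O_\P\Bigl(\sqrt{\frac{s\log n}{k}}+s^{-\gamma}\log n+A_n+\eta_n\Bigr).
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
By Lemma~\ref{lem:gte}, the hypotheses of \citet[Theorem~1]{gte} imply Assumptions~\ref{ass:doa}--\ref{ass:leaf} with $\X_0=\{x\}$ and $a_x(n/k)=\xi(x)Q_x(\tau_n)$. Under those hypotheses alone, part~(ii) with $q=0$ therefore gives their conclusion, identifies a consistent root as the unique global minimizer, and adds a rate. We do not claim that this rate is optimal.
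\end{remark}

The threshold may be fitted on the same sample as the weights. In particular, it may come from a second forest.

\begin{proposition}[Forest thresholds]\label{prop:thr}
Suppose that each $F_x$ is continuous and that, for some $\nu\ge0$, all $x,y\in\X$ and all $\tau$ close enough to one,
\begin{equation}\label{eq:Flip}
 |F_y(Q_x(\tau))-\tau|\le C_0(1-\tau)^{1-\nu}\|x-y\|.
\end{equation}
Let~\eqref{eq:qrf} use a forest with subsample size $s'=n^{\beta'}$ that satisfies Assumption~\ref{ass:leaf} on all of $\X$. If $\nu(1-\beta_k)/\gamma<\beta'<\beta_k$, then Assumption~\ref{ass:thr} holds with
\[
 \eta_n=\sqrt{s'\log n/k}+(n/k)^\nu(s')^{-\gamma}.
\]
\end{proposition}

Condition~\eqref{eq:Flip} holds with $\nu=1$ if $F_x(y)$ is Lipschitz in $x$ uniformly in $y$, as assumed by \citet{meinshausen}. It also holds with $\nu=1$ in the model of \citet{gte}; see Lemma~\ref{lem:gte}.

The next theorem shows that for $q=0$ the restriction to nonnegative shapes is needed.

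\begin{theorem}[Inconsistency of ERF for negative shape]\label{thm:neg}
Let $q=0$ and $B=\infty$. Suppose that~\eqref{eq:ks} and Assumptions~\ref{ass:doa}--\ref{ass:leaf} hold with $\X_0=\{x\}$, and that $\xi(x)\in(-1,0)$.
\begin{itemize}
\item[(i)] If $\P(\liminf_{t\to\infty}a_X(t)/a_x(t)>1)>0$, then $(1,\xi(x))$ has a neighborhood $\mathcal N$ such that, with probability tending to one, $\LL((\sigma,\xi);\hat P_x)=\infty$ whenever $(\sigma/a_x(n/k),\xi)\in\mathcal N$. In particular, no sequence of local or global minimizers is consistent.
\item[(ii)] If $\P(\xi(X)>\xi(x))>0$, then
\[
 \hat\xi(x)\toP0\qquad\text{and}\qquad\frac{\hat\sigma(x)}{a_x(n/k)}\toP\frac1{1-\xi(x)} .
\]
\end{itemize}
\end{theorem}

In case~(ii), ERF fits an exponential tail to a bounded response. The failure can also occur with finitely many trees.

\begin{example}\label{ex:neg}
Let $X$ be uniform on $[0,1]^p$, $p\ge2$, and let $Y$ given $X=x$ be GPD with scale $1+x_1$ and shape $-1/4$. Then $a_x(t)=(1+x_1)t^{-1/4}$ and $A_n=0$. Theorem~\ref{thm:neg}(i) applies at every $x$ with $x_1<1$, even if the true threshold is used. Suppose that every node with at least $2\kappa$ points of $\mathcal I_b$ is cut at their median along a uniformly drawn coordinate. Then the same conclusion holds for every $B\ge n$; see Appendix~\ref{app:neg}.
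\end{example}

\subsection{Asymptotic Normality}

The variance of a forest depends on its splitting rule. We account for this through the effective number of exceedances
\[
 \hat m(x)=\frac{1-\tau_n}{\sum_{i=1}^nw_i(x)^2},
\]
which is computed from the weights without any resampling.

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Suppose that~\eqref{eq:ks} and Assumptions~\ref{ass:doa}--\ref{ass:leaf} hold with $\X_0=\{x\}$, that $X$ has a density on $\X=[0,1]^p$ that is bounded above and away from zero, and that
\begin{equation}\label{eq:under}
 \sqrt{k/s}\,(\log n)^{2+p/2}\,\bigl(s^{-\gamma}+A_n+\eta_n\bigr)\to0 .
\end{equation}
If $q=0$ and $\xi(x)>0$, or if $q>0$ and $\xi(x)$ is any real number, then
\[
 \sqrt{\hat m(x)}\,\Delta_n(x)\tod N\bigl(0,I_q(\xi(x))^{-1}\bigr).
\]
Moreover, $\hat m(x)/m_n\toP1$ for a deterministic sequence with $k/s\le m_n\le C(k/s)\log^pn$.
\end{theorem}

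\begin{remark}
We comment on the limit and on condition~\eqref{eq:under}.
\begin{itemize}
\item[(i)] For ERF, the limiting variance of the shape estimate is $(1+\xi(x))^2$, as for maximum likelihood with $\hat m(x)$ exact GPD observations. For $\xi(x)>-1/2$, the loss of efficiency from censoring vanishes as $q\downarrow0$, by~\eqref{eq:info}.
\item[(ii)] Let $A(t)=O(t^{-\rho})$ and take the threshold from Proposition~\ref{prop:thr}. Then~\eqref{eq:under} holds if $\beta'<\beta_s$ and
\[
 \beta_k-\beta_s<2\min\{\rho(1-\beta_k),\ \gamma\beta'-\nu(1-\beta_k)\}.
\]
Such exponents exist for all $\rho,\gamma>0$ and $\nu\ge0$: choose $\beta_k$ with $\gamma\beta_k>\nu(1-\beta_k)$, and then $\beta'<\beta_s$ close to $\beta_k$. In this way the theorem covers the whole two-forest procedure on a single sample.
\item[(iii)] Condition~\eqref{eq:under} requires $A_n$ to decay polynomially. Gaussian noise, for instance, is covered by Theorem~\ref{thm:cons} but not by Theorem~\ref{thm:clt}. We also give no limit law for the uncensored estimator at $\xi(x)=0$.
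\end{itemize}
\end{remark}

No further assumption is needed to extrapolate to any polynomially extreme level.

\begin{cor}[Confidence intervals for extreme quantiles]\label{cor:ci}
In the setting of Theorem~\ref{thm:clt}, let $\tau=\tau(n)$ satisfy $n^{-M}\le1-\tau\le(1-\tau_n)/2$ for a fixed $M$. Put $v_n=(1-\tau)/(1-\tau_n)$ and $h_\xi=(H_\xi(v_n),\partial_\xi H_\xi(v_n))^\top$. Then, with $\hat\xi=\hat\xi(x)$,
\[
 \frac{\sqrt{\hat m(x)}\,\{\hat Q_x(\tau)-Q_x(\tau)\}}{\hat\sigma(x)\,\{h_{\hat\xi}^\top I_q(\hat\xi)^{-1}h_{\hat\xi}\}^{1/2}}\tod N(0,1).
\]
\end{cor}

\subsection{Penalized Log-Likelihood}

\citet{gte} also shrink the shape towards a pilot value $\tilde\xi$ that does not depend on $x$. Their penalized estimator minimizes, for $q=0$,
\begin{equation}\label{eq:pen}
 \Bigl(\frac nk\sum_{i=1}^nw_i(x)\1\{Z_i>0\}\Bigr)\LL(\theta;\hat P_x)+\lambda_n(\xi-\tilde\xi)^2 .
\end{equation}
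Their Theorem~2 gives a consistent root for this criterion. It can be strengthened in the same way as the unpenalized result.

\begin{cor}[Penalized estimator]\label{cor:pen}
Let $0\le\lambda_n\to0$ and $\tilde\xi=O_\P(1)$. Theorems~\ref{thm:cons}--\ref{thm:clt} and Corollary~\ref{cor:ci} hold for the minimizers of~\eqref{eq:pen} over $\Theta$, with $\eta_n$ replaced by $\eta_n+\lambda_n$ in~\eqref{eq:rate} and~\eqref{eq:under}.
\end{cor}

\appendix
\section{Proofs}

Except in Section~\ref{app:other} and in limits over $t$, we write $t=n/k$, $a_x=a_x(t)$ and $D_x=D_{x,t}$. We put
\[
 \epsilon_n=\sqrt{s\log n/k},\qquad e_n=\eta_n+A_n+(s^{-\gamma}+\epsilon_n^2)\log n .
\]
By~\eqref{eq:ks}, $\epsilon_n$ tends to zero at a polynomial rate. Constants $C$ may change from line to line and do not depend on $n$ or $x$, and $n$ is taken large. As usual, we do not discuss the measurability of suprema. The variables
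\[
 V_i=t\{1-F_{X_i}(Y_i)\}
\]
are uniform on $(0,t)$ and independent of the predictors, and $Y_i=Q_{X_i}(1-V_i/t)$ almost surely. For $u,z\ge0$ we define
\[
 \Gamma_x(u)=t\sum_iw_i(x)\1\{V_i<u\},\qquad T_x(z)=t\sum_iw_i(x)\1\{Z_i>a_xz\}.
\]
The theorems follow from two lemmas on forests and from Propositions~\ref{prop:tail} and~\ref{prop:crit} in Section~\ref{app:main}.

\subsection{Random forests}

By honesty, the $V_i$ with $i\in\mathcal I_b$ are independent of the predictors, the partition and the weights of tree $b$. For the same reason $w_i(x)$ does not depend on $V_i$. We also use that a U-statistic $U$ of order $s$ in $n$ independent observations, with kernel $h$ and H\'ajek projection $U^\circ$, satisfies
\begin{equation}\label{eq:ustat}
 \V[U]\le\frac sn\,\E h^2,\qquad\E(U-U^\circ)^2\le\Bigl(\frac sn\Bigr)^2\E h^2 .
\end{equation}
Indeed, the term of order $j$ in the orthogonal decomposition of $\V[h]$ enters $\V[U]$ with the factor $\binom sj/\binom nj\le(s/n)^j$ \citep{hoeffding48}.

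\begin{lemma}[Maximal inequality]\label{lem:max}
Let $(W_i)$ be either $(V_i)$ or $(Y_i)$, and let $\chi$ be a $\{0,1\}$-valued function on rectangles. For $x\in\X$ and an interval $J$, put
\[
 N(x,J)=\frac tB\sum_{b=1}^B\chi(L_b(x))\sum_iw_{i,b}(x)\1\{W_i\in J\}.
\]
If $\E N(x,J)\le\delta$ on a set $\mathcal F$ of pairs $(x,J)$, then $\E\sup_{\mathcal F}|N-\E N|\le C(\epsilon_n\sqrt\delta+\epsilon_n^2)$, where $C$ depends only on $p$.
\end{lemma}

\begin{proof}
For each pair, $N/t$ is an average of a $[0,1]$-valued function $f$ of a tree and its subsample. Let $M=\lfloor n/s\rfloor$, and consider $M$ independent trees with an arbitrary common law $\Pi$ and empirical measure $\Pi_M$. Together they have at most $n$ cuts and involve at most $n$ observations. As $(x,J)$ varies, the vector of their $M$ values of $f$ therefore takes at most $(n+1)^{p+2}$ values. Put $\mu=\sup_{\mathcal F}\Pi f$ and $R=\E\sup_{\mathcal F}|\Pi_Mf-\Pi f|$. Symmetrization, the maximal inequality for finitely many Rademacher sums \citep{blm} and $f^2\le f$ give
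\[
 R\le C\sqrt{\log n/M}\ \E\sup_{\mathcal F}(\Pi_Mf)^{1/2}\le C\sqrt{(\mu+R)\log n/M}.
\]
Since $t\log n/M\le2\epsilon_n^2$, solving for $R$ yields
\begin{equation}\label{eq:block}
 tR\le C(\epsilon_n\sqrt{t\mu}+\epsilon_n^2).
\end{equation}

Trees grown on $M$ disjoint blocks of a random permutation of the sample are independent. The conditional expectation of their average, given the data, is the complete forest. Jensen's inequality and~\eqref{eq:block} thus prove the lemma for the complete version $N^\infty$ of $N$.

For finite $B\ge M$, the average of $B$ trees is the mean of the averages over all subsets of $M$ trees. Applying~\eqref{eq:block} conditionally on the data gives
$\E\sup_{\mathcal F}|N-N^\infty|\le C\{\epsilon_n(\E\sup_{\mathcal F}N^\infty)^{1/2}+\epsilon_n^2\}$.
By the first case, $\E\sup_{\mathcal F}N^\infty\le C(\delta+\epsilon_n^2)$, and the claim follows.
\end{proof}

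Since $\E\Gamma_x(u)=u$, the lemma implies, for every $\delta>0$,
\begin{equation}\label{eq:osc}
 \E\sup_{x\in\X}\ \sup_{u,u'\in[0,2],\,|u-u'|\le\delta}|\Gamma_x(u)-\Gamma_x(u')-(u-u')|\le C(\epsilon_n\sqrt\delta+\epsilon_n^2).
\end{equation}

\begin{lemma}[Weighted sums in the tail]\label{lem:clt}
Let $X$ be as in Theorem~\ref{thm:clt} and fix $x$. Put $K(y)=n\E[w_1(x)\mid X_1=y]$ and $m_n=k/\E K(X)^2$. Then $k/s\le m_n\le C(k/s)\log^pn$ and $\hat m(x)/m_n\toP1$. If $f$ vanishes outside $(0,1)$, $\int f=0$ and $\int f^2<\infty$, then
\[
 \sqrt{m_n}\,t\sum_iw_i(x)f(V_i)\tod N\Bigl(0,\int f^2\Bigr).
\]
\end{lemma}

\begin{proof}
We have $\E K(X)=1$ and $0\le K\le s$, so $m_n\ge k/s$. If $X_1=y$ has positive weight in a tree, the box spanned by $x$ and $y$ contains at most $2\kappa-2$ other points of $\mathcal I_b$. Hence
\[
 K(y)\le s\,\P\bigl\{\mathrm{Bin}(\lfloor s/2\rfloor-1,p_y)\le2\kappa-2\bigr\},\qquad p_y\ge C^{-1}\prod_j|y_j-x_j| ,
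\]
where $p_y$ is the probability of the box. By Chernoff's bound, $K\le1/2$ outside $E=\{y:\prod_j|y_j-x_j|\le C_1\log s/s\}$ if $C_1$ is large. So $\E[K(X)\1\{X\in E\}]\ge1/2$. The set $\{y\in[0,1]^p:\prod_jy_j\le\delta\}$ has volume $\delta\sum_{j<p}\log^j(1/\delta)/j!$, whence $\P(X\in E)\le C\log^ps/s$. The Cauchy--Schwarz inequality gives $\E K(X)^2\ge s/(C\log^ps)$, which is the upper bound on $m_n$. As $B\ge n$, it follows that
\[
 \omega_n:=m_nt\{(s/n)^2+1/B\}\le C(s/n+1/s)\log^pn\to0 .
\]

Let $w_i^\infty$ be the weights of the complete forest at $x$. Given $X_1$, the variable $(n/s)w_1^\infty$ is a U-statistic of order $s-1$ in the other observations, with kernel in $[0,1]$ and mean $K(X_1)/s$. By~\eqref{eq:ustat} its conditional variance is at most $K(X_1)/n$. Also $\sum_i\E(w_i(x)-w_i^\infty)^2\le1/B$. Therefore
\[
 m_nt\sum_i\E\{w_i(x)-K(X_i)/n\}^2\le\omega_n .
\]
The variable $m_nt\sum_iK(X_i)^2/n^2$ has mean one and, since $K\le s$, variance at most $\omega_n$. The triangle inequality in $\R^n$ now gives $m_n/\hat m(x)=m_nt\sum_iw_i(x)^2\toP1$.

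The sum $\sum_iw_i^\infty f(V_i)$ is a centered U-statistic of order $s$. By honesty, the contribution of a single tree, and hence the kernel, has second moment at most $\E f(V_1)^2=t^{-1}\int f^2$. For $j\ne i$ we have $\E[w_j^\infty f(V_j)\mid X_i,V_i]=0$, because $w_j^\infty$ does not depend on $V_j$. The H\'ajek projection is thus $n^{-1}\sum_iK(X_i)f(V_i)$. Using $B$ trees adds a conditionally centered error of variance at most $(Bt)^{-1}\int f^2$. With $U_{n,i}=\sqrt{m_n}K(X_i)f(V_i)/k$, we obtain from~\eqref{eq:ustat} that
\[
 \E\Bigl(\sqrt{m_n}\,t\sum_iw_i(x)f(V_i)-\sum_iU_{n,i}\Bigr)^2\le\omega_n\int f^2\to0 .
\]
The $U_{n,i}$ are independent and centered, with total variance $\int f^2$. Moreover, $|U_{n,i}|\le\delta_n|f(V_i)|$ with $\delta_n=s\sqrt{m_n}/k\to0$. Hence, for every $\varepsilon>0$,
\[
 \sum_i\E\bigl[U_{n,i}^2\1\{|U_{n,i}|>\varepsilon\}\bigr]\le\int f^2\1\{|f|>\varepsilon/\delta_n\}\to0,
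\]
and Lindeberg's theorem applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cons}}\label{app:cons}

Let $P_{n,x}$ be the distribution with survival function $T_x/T_x(0)$, that is, $\hat P_x$ rescaled by $a_x$. Then
\[
 \LL((\sigma,\xi);\hat P_x)=\LL((\sigma/a_x,\xi);P_{n,x})+(1-q)\log a_x ,
\]
so $(\hat\sigma(x)/a_x,\hat\xi(x))$ minimizes $\LL(\cdot\,;P_{n,x})$. For $\zeta\in\R$ define
\begin{equation}\label{eq:dist}
 d_\zeta(P)=\int_0^\infty\frac{|\bar P(z)-S_\zeta(z)|}{1+z}\,\d z+|c(P)-H_\zeta(q)| ,
\end{equation}
where the second term is omitted if $q=0$.

The substitution $z=H_{\xi(x)}(u)$ satisfies $|\d z|/(1+z)\le C\,\d u/u$. Proposition~\ref{prop:tail} therefore gives, for fixed $u_0\in(0,1)$ and uniformly in $x\in\X_0$,
\[
 \int_0^\infty\frac{|T_x(z)-S_{\xi(x)}(z)|}{1+z}\,\d z+\sup_{u_0\le u\le1}|T_x(H_{\xi(x)}(u))-u|=O_\P(\epsilon_n+e_n).
\]
The choice $u=1$ shows that $T_x(0)-1$ is of the same order. Since $\int S_{\xi(x)}(z)(1+z)^{-1}\d z\le C$, the display remains true with $\bar P_{n,x}$ in place of $T_x$. For $q>0$ and $u_0=q/2$, its second term controls $c(P_{n,x})-H_{\xi(x)}(q)$. We conclude that
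\begin{equation}\label{eq:dbound}
 \sup_{x\in\X_0}d_{\xi(x)}(P_{n,x})=O_\P(\epsilon_n+e_n).
\end{equation}

The set $\xi(\X_0)$ is compact. Arguing by contradiction along convergent subsequences, we obtain from Proposition~\ref{prop:crit}, with $\pi_n=0$, the following statements, uniformly over $\zeta\in\xi(\X_0)$ and finitely supported $P$. If $d_\zeta(P)$ is small enough, then $\LL(\cdot\,;P)$ has a minimizer. In case~(i), all minimizers tend to $(1,\zeta)$ as $d_\zeta(P)\to0$. In case~(ii), if $d_\zeta(P)$ is small enough, the minimizer is unique, interior and within $Cd_\zeta(P)$ of $(1,\zeta)$. The theorem follows from~\eqref{eq:dbound} and $\epsilon_n^2\log n=o(\epsilon_n)$. \qed

\subsection{Proof of Theorem~\ref{thm:neg}}\label{app:neg}

Write $\zeta=\xi(x)$ and $E_\lambda=\{y:\liminf_ta_y(t)/a_x(t)>\lambda\}$ for $\lambda>1$. By Assumption~\ref{ass:doa}, $a_y(t)$ is asymptotically proportional to $Q_y(1-1/(2t))-Q_y(1-1/t)$, which is regularly varying with index $\xi(y)$. Hence
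\[
 \{y:\xi(y)>\zeta\}\subseteq E_\lambda\subseteq\{y:\xi(y)\ge\zeta\}.
\]
Let $z_n^*$ be the largest support point of $P_{n,x}$. We claim that
\begin{equation}\label{eq:claim}
 \P(X\in E_\lambda)>0\quad\text{implies}\quad\P(z_n^*>\lambda/|\zeta|)\to1 .
\end{equation}

Choose $\lambda'>\lambda$ with $\P(X\in E_{\lambda'})>0$. Since $H_\zeta(0+)=1/|\zeta|$, there is $v\in(0,1)$ with $\lambda'H_\zeta(v)>\lambda/|\zeta|$. Call observation $i$ \emph{large} if $\xi(X_i)\ge\zeta$, $a_{X_i}\ge\lambda'a_x$ and $V_i<v$. Assumptions~\ref{ass:doa} and~\ref{ass:thr} give $\sup_y|\hat Q_y(\tau_n)-Q_y(\tau_n)|/a_y\toP0$, and $H_\xi(v)$ increases with $\xi$. So, with probability tending to one, all large observations satisfy
\[
 Z_i/a_x\ge\lambda'\{H_\zeta(v)-o_\P(1)\}>\lambda/|\zeta| .
\]
The number of large observations is binomial, and by Fatou's lemma its mean is at least $k/C$. As $s/k\to0$, there are at least $s$ of them with probability tending to one. The complete forest then contains trees grown on large observations only. Leaves are nonempty, so some large observation has $w_i(x)>0$. This proves~\eqref{eq:claim}.

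In case~(i), \eqref{eq:claim} applies for some $\lambda>1$. On the event $z_n^*>\lambda/|\zeta|$, the criterion $\LL(\cdot\,;P_{n,x})$ is infinite on $\mathcal N=\{(\sigma,\xi):\sigma>0,\ \sigma+\xi\lambda/|\zeta|<0\}$, which is an open neighborhood of $(1,\zeta)$. In case~(ii), \eqref{eq:claim} applies for every $\lambda$, so $z_n^*\toP\infty$. The bound~\eqref{eq:dbound} holds for any sign of $\zeta$. The assertion follows from Proposition~\ref{prop:crit}(c), applied along almost surely convergent subsequences. \qed

\begin{proof}[Proof of the last claim in Example~\ref{ex:neg}]
Here an observation is large if $V_i<v$ and $X_{i1}$ lies in a fixed interval $J\subset[0,1]$ of positive length. It suffices to show that one of them has positive weight. The path to $x$ in a tree has at most $\lfloor\log_2s\rfloor$ cuts, and we may draw that many coordinates in advance. The event $\mathcal E$ that none of them is the first coordinate is independent of the data and has probability at least $1/s$. On $\mathcal E$, the tree weights are independent of all pairs $(X_{i1},V_i)$. Thus
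\[
 U=\E\Bigl[\sum_iw_{i,b}(x)\1\{i\text{ is large}\}\Bigm|\mathcal E,\text{ data}\Bigr]
\]
is a U-statistic with kernel in $[0,1]$ and mean $\mu=|J|vk/n$. By~\eqref{eq:ustat}, $\V[U]\le s\mu/n=o(\mu^2)$. So, with probability tending to one, each tree gives weight to a large observation with conditional probability at least $\mu/(2s)$. The trees are conditionally independent and $B\mu/s\ge|J|vk/s\to\infty$, which proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}

Write $\zeta=\xi(x)$, $\theta_0=(1,\zeta)$, $P_n=P_{n,x}$ and $c_0=c(G_\zeta)$, and drop the indices $x$ and $\zeta$ from $T,\Gamma,G,S,H,g$. Gradients are taken in $\theta$ at $\theta_0$. By Lemma~\ref{lem:clt} and~\eqref{eq:under},
\begin{equation}\label{eq:small}
 e_n+\epsilon_n^{3/2}+A_n\log^2n=o(m_n^{-1/2}),\qquad m_n^{-1/2}\le\epsilon_n .
\end{equation}
In view of~\eqref{eq:dbound}, Proposition~\ref{prop:crit}(b) and Lemma~\ref{lem:clt}, it suffices to prove
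\begin{equation}\label{eq:goal}
 \sqrt{m_n}\,\nabla\LL(\theta_0;P_n)\tod N(0,I_q(\zeta)).
\end{equation}

\emph{Step 1: the score.} Let $\Psi(z)=\nabla\ell_\theta(z\wedge c_0)-g(q)\1\{z>c_0\}$. Here and below, terms with $g(q)$ are absent if $q=0$. On $(0,c_0)$ we have $\Psi'(z)=\nabla\{(1+\xi)/r_\theta(z)\}$, so $\|\Psi'(z)\|\le C/(1+z)$. Put $\psi(v)=\Psi(H(v))\1\{v<1\}$. Since $\nabla\log r_\theta(H(v))=g(v)$, formula~\eqref{eq:ell} gives, on $(0,1)$,
\[
 \psi=\tilde g-\bar g,\qquad\tilde g(v)=g(v)\1\{v\ge q\},\qquad\bar g(v)=\int_v^1\tilde g(u)\,\frac{\d u}u .
\]
The function $\tilde g$ is bounded, so $\psi$ is square integrable. Almost everywhere, $(v\bar g)'=-\psi$ and $(v\bar g\bar g^\top)'=\psi\psi^\top-\tilde g\tilde g^\top$. Both $v\bar g$ and $v\bar g\bar g^\top$ vanish at $0$ and at $1$. Hence
\begin{equation}\label{eq:moments}
 \int\Psi\,\d G=\int_0^1\psi=0,\qquad\int_0^1\psi\psi^\top=I_q(\zeta).
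\end{equation}

\emph{Step 2: the random censoring point.} We show that
\begin{equation}\label{eq:lin}
 \nabla\LL(\theta_0;P_n)=\int\Psi\,\d P_n+o_\P(m_n^{-1/2}).
\end{equation}
For $q=0$ this holds without remainder. Let $q>0$, $\alpha(u)=\bar P_n(H(u))-u$ and $\hat u=S(c(P_n))$. By Proposition~\ref{prop:tail}, uniformly on $[q/2,1]$,
\[
 \alpha(u)=\frac{\Gamma(u)-u-u\{\Gamma(1)-1\}}{\Gamma(1)}+O_\P(e_n)=O_\P(\epsilon_n).
\]
In particular $\hat u-q=O_\P(\epsilon_n)$. By~\eqref{eq:osc} and~\eqref{eq:small}, for each fixed $M$,
\[
 \sup_{|u-q|\le M\epsilon_n}|\alpha(u)-\alpha(q)|=O_\P(\epsilon_n^{3/2}+e_n)=o_\P(m_n^{-1/2}).
\]
By the definition of $c(P_n)$, the sum $u+\alpha(u)$ is at most $q$ at $u=\hat u$ and exceeds $q$ for $u>\hat u$. It follows that $\hat u-q=-\alpha(q)+o_\P(m_n^{-1/2})$. Differentiating the identity~\eqref{eq:decomp} below gives
\[
 \nabla\LL(\theta_0;P_n)=\int_0^{c(P_n)}\nabla\frac{1+\xi}{r_\theta(z)}\,\{\bar P_n(z)-S(z)\}\,\d z+(\hat u-q)g(\hat u).
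\]
Replacing $c(P_n)$ by $c_0$ and $g(\hat u)$ by $g(q)$ costs $O_\P(\epsilon_n^2)$. Up to $o_\P(m_n^{-1/2})$, the gradient therefore equals
\[
 \int_0^{c_0}\Psi'(z)\{\bar P_n(z)-S(z)\}\,\d z-\alpha(q)g(q)=\int\Psi\,\d(P_n-G),
\]
and~\eqref{eq:lin} follows from~\eqref{eq:moments}.

\emph{Step 3: conclusion.} By Fubini's theorem,
\[
 T(0)\int\Psi\,\d P_n=\Psi(0)T(0)+\int_0^{c_0}\Psi'(z)T(z)\,\d z-g(q)T(c_0).
\]
By~\eqref{eq:tailb}, replacing $T$ by $\Gamma\circ S$ on the right costs $O_\P(e_n)$. After this replacement the right-hand side equals $t\sum_iw_i(x)\psi(V_i)$. Since $T(0)\toP1$, we obtain~\eqref{eq:goal} from~\eqref{eq:small}, \eqref{eq:moments}, \eqref{eq:lin}, Lemma~\ref{lem:clt} and the Cram\'er--Wold device. \qed

\subsection{Proofs of Proposition~\ref{prop:thr} and the corollaries}

\begin{proof}[Proof of Proposition~\ref{prop:thr}]
For $u\in[1/2,2]$ let $N(x,u)=t\sum_iw_i'(x)\1\{Y_i>Q_x(1-u/t)\}$. By honesty, \eqref{eq:Flip} and Assumption~\ref{ass:leaf},
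\[
 |\E N(x,u)-u|\le Ct^\nu\,\E\sum_iw_i'(x)\|X_i-x\|\le Ct^\nu(s')^{-\gamma}\to0 .
\]
Lemma~\ref{lem:max} with $\delta=3$ gives $\omega:=\sup_{x,u}|N(x,u)-u|=O_\P(\eta_n)$. If $\omega<\omega'\le1/2$, then $N(x,1-\omega')<1<N(x,1+\omega')$ for all $x$. So $\hat Q_x(\tau_n)$ lies between $Q_x(1-(1+\omega')/t)$ and $Q_x(1-(1-\omega')/t)$. On the event $\omega<1/2$, the supremum in Assumption~\ref{ass:thr} is therefore at most $\omega$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
With $\zeta=\xi(x)$,
\[
 \frac{\hat Q_x(\tau)-Q_x(\tau)}{a_x}=\frac{\hat Q_x(\tau_n)-Q_x(\tau_n)}{a_x}+\{H_\zeta(v_n)-D_x(v_n)\}+\Bigl\{\frac{\hat\sigma(x)}{a_x}H_{\hat\xi}(v_n)-H_\zeta(v_n)\Bigr\}.
\]
Note that $\|h_\zeta\|\ge H_\zeta(v_n)\ge H_\zeta(1/2)>0$. The first term is $O_\P(\eta_n+A_n)$ by Assumption~\ref{ass:thr} and Lemma~\ref{lem:A}. The second is $O(A_n\log^2n)\{1+H_\zeta(v_n)\}$ by~\eqref{eq:A}. By~\eqref{eq:small}, both are $o_\P(m_n^{-1/2}\|h_\zeta\|)$.

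By~\eqref{eq:H}, the coordinates of $h_\xi$ and $h_\zeta$ agree up to a factor $\exp\{|\xi-\zeta|\log(1/v_n)\}$, and $|\hat\xi-\zeta|\log(1/v_n)\toP0$. By the mean value theorem, the third term is $h_\zeta^\top\Delta_n(x)+o_\P(m_n^{-1/2}\|h_\zeta\|)$. Likewise, the denominator in the corollary is $a_x\{h_\zeta^\top I_q(\zeta)^{-1}h_\zeta\}^{1/2}(1+o_\P(1))$. Theorem~\ref{thm:clt} gives the claim along every subsequence on which $h_\zeta/\|h_\zeta\|$ converges, and hence along the whole sequence.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pen}]
Dividing~\eqref{eq:pen} by $T_x(0)$ gives the criterion $\LL(\theta;\hat P_x)+\pi_n(\xi)$ with $\pi_n(\xi)=\lambda_n(\xi-\tilde\xi)^2/T_x(0)$. This function and its first two derivatives are $O_\P(\lambda_n)$, uniformly on $\Xi$ and in $x\in\X_0$. The preceding proofs use the minimizer only through Proposition~\ref{prop:crit}, which allows such a term and adds $O_\P(\lambda_n)$ to the error.
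\end{proof}

\subsection{Main propositions}\label{app:main}

\begin{proposition}[Weighted distribution of the exceedances]\label{prop:tail}
Suppose that~\eqref{eq:ks} and Assumptions~\ref{ass:doa}--\ref{ass:leaf} hold, and fix $u_0\in(0,1)$. Uniformly in $x\in\X_0$,
\begin{gather}
 \sup_{0\le u\le2}|\Gamma_x(u)-u|+\int_0^2|\Gamma_x(u)-u|\,\frac{\d u}u=O_\P(\epsilon_n),\label{eq:taila}\\
 \int_0^\infty\frac{|T_x(z)-\Gamma_x(S_{\xi(x)}(z))|}{1+z}\,\d z+\sup_{u_0\le u\le1}|T_x(H_{\xi(x)}(u))-\Gamma_x(u)|=O_\P(e_n).\label{eq:tailb}
\end{gather}
\end{proposition}

\begin{proof}
We work on the event $\min_iV_i\ge1/n$, whose probability is at least $1-k/n$. There $\Gamma_x$ vanishes on $[0,1/n]$. The first term in~\eqref{eq:taila} is bounded by~\eqref{eq:osc} with $\delta=2$. For the second, use~\eqref{eq:osc} with $\delta=u$ and integrate over $[1/n,2]$. This gives the order $1/n+\epsilon_n+\epsilon_n^2\log n=O(\epsilon_n)$.

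We need two further bounds, both uniform in $x\in\X_0$. First, by~\eqref{eq:taila},
\begin{equation}\label{eq:logmom}
\begin{split}
 t\sum_iw_i(x)(1+\log^2V_i)\1\{V_i<2\}&\le2\Gamma_x(2)+2\int_{1/n}^1\Gamma_x(u)|\log u|\,\frac{\d u}u\\
 &=O_\P(1+\epsilon_n\log n)=O_\P(1).
\end{split}
\end{equation}
Second, call $i$ \emph{far} from $x$ if $\|X_i-x\|>C_0s^{-\gamma}$, and \emph{near} otherwise. A far observation receives weight only from leaves of diameter above $C_0s^{-\gamma}$. Let $\chi$ be the indicator of such leaves and $J=(0,2)$. By honesty and Assumption~\ref{ass:leaf}, Lemma~\ref{lem:max} applies with $\delta=2C_0s^{-\gamma}$, and so
\begin{equation}\label{eq:far}
 R_x:=t\sum_{i\text{ far}}w_i(x)\1\{V_i<2\}=O_\P(s^{-\gamma}+\epsilon_n^2).
\end{equation}

Let $u_i=t\{1-F_{X_i}(\hat Q_{X_i}(\tau_n))\}$. By Assumption~\ref{ass:thr}, it suffices to prove~\eqref{eq:tailb} on the event $\max_i|u_i-1|\le M\eta_n$ for each fixed $M$. Constants may now depend on $M$. The decreasing function
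\[
 z_i(v)=\frac{a_{X_i}}{a_x}\{D_{X_i}(v)-D_{X_i}(u_i)\}
\]
satisfies $Z_i/a_x=z_i(V_i)_+$. The map $\phi$ is $1$-Lipschitz, and $|\phi(\lambda z)-\phi(z)|\le|\log\lambda|$ for $\lambda>0$. We pass from $z_i(v)$ to $H_{\xi(x)}(v)$ in four steps and record the change in $\phi$.
\begin{itemize}
\item Removing the factor $a_{X_i}/a_x$ costs $C\|X_i-x\|\log n$, by Assumption~\ref{ass:lip}.
\item Removing $D_{X_i}(u_i)$ costs $C(\eta_n+A_n)$, by Lemma~\ref{lem:A} and $H_\xi(1)=0$.
\item Replacing $D_{X_i}(v)$ by $H_{\xi(X_i)}(v)$ costs $A_n(1+\log^2v)$, by~\eqref{eq:A}.
\item Replacing $\xi(X_i)$ by $\xi(x)$ costs $C\|X_i-x\||\log v|$, by~\eqref{eq:H}.
\end{itemize}
Hence, for $1/n\le v\le2$,
\begin{equation}\label{eq:couple}
 |\phi(z_i(v))-\phi(H_{\xi(x)}(v))|\le C(\eta_n+A_n)(1+\log^2v)+C\|X_i-x\|\log n .
\end{equation}

For $z\ge0$ we have $V_i<S_{\xi(x)}(z)$ if and only if $H_{\xi(x)}(V_i)>z$. Observations with $V_i\ge2$ contribute to neither $T_x$ nor $\Gamma_x\circ S_{\xi(x)}$. The integral in~\eqref{eq:tailb} is therefore at most
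\[
 t\sum_iw_i(x)\,|\phi(z_i(V_i))-\phi(H_{\xi(x)}(V_i))|\,\1\{V_i<2\}.
\]
By~\eqref{eq:couple} and~\eqref{eq:logmom}, this is at most $O_\P(\eta_n+A_n)+C\{s^{-\gamma}\Gamma_x(2)+R_x\}\log n$, which is $O_\P(e_n)$ by~\eqref{eq:far}.

For near $i$, \eqref{eq:couple} gives $|z_i-H_{\xi(x)}|\le Ce_n$ on $[u_0/2,2]$. On this interval the derivative of $H_{\xi(x)}$ is bounded away from zero. So there is $C_1$ such that
\[
 z_i(u-C_1e_n)>H_{\xi(x)}(u)>z_i(u+C_1e_n),\qquad u_0\le u\le1 .
\]
Thus $\1\{Z_i>a_xH_{\xi(x)}(u)\}$ and $\1\{V_i<u\}$ agree for near $i$ unless $|V_i-u|\le C_1e_n$. For far $i$ they agree unless $V_i<2$. Consequently
\[
 |T_x(H_{\xi(x)}(u))-\Gamma_x(u)|\le R_x+\Gamma_x(u+2C_1e_n)-\Gamma_x(u-2C_1e_n).
\]
By~\eqref{eq:far}, \eqref{eq:osc} and $\epsilon_n^2\le e_n$, this is $O_\P(e_n)$ uniformly in $x$ and $u$.
\end{proof}

The second proposition is deterministic. It uses the distance~\eqref{eq:dist}.

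\begin{proposition}[Stability of the global minimizer]\label{prop:crit}
Let $\zeta_n\to\zeta\in\operatorname{Int}\Xi$, and let $P_n$ be finitely supported distributions on $(0,\infty)$ with $d_n:=d_{\zeta_n}(P_n)\to0$. Let $\pi_n$ be functions on $\Xi$ whose $C^2$ norms $\|\pi_n\|$ tend to zero. For large $n$, the function $\LL(\theta;P_n)+\pi_n(\xi)$ attains its minimum on $\Theta$. Any minimizers $\theta_n$ have the following properties.
\begin{itemize}
\item[(a)] If $q>0$ or $\zeta\ge0$, then $\theta_n\to(1,\zeta)$.
\item[(b)] If $q>0$ or $\zeta>0$, then $\theta_n$ is eventually unique and interior, and
\[
 \theta_n-(1,\zeta_n)=-\{I_q(\zeta)^{-1}+o(1)\}\nabla\LL((1,\zeta_n);P_n)+O(\|\pi_n\|)=O(d_n+\|\pi_n\|).
\]
\item[(c)] If $q=0$, $\zeta<0$ and the largest support point of $P_n$ tends to infinity, then $\theta_n\to(1/(1-\zeta),0)$.
\end{itemize}
\end{proposition}

\begin{proof}
By dominated convergence $d_\zeta(P_n)\to0$, so $P_n\to G_\zeta$ weakly. Write $c_n=c(P_n)$ and $c_0=c(G_\zeta)$. Let $\mathcal O=\{\theta\in\Theta:r_\theta(c_0)>0\}$ if $q>0$, and $\mathcal O=\{\theta\in\Theta:\xi>0\}$ if $q=0$.

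\emph{Step 1: local convergence.} By~\eqref{eq:ell} and Fubini's theorem,
\[
 \LL(\theta;P)=\log\sigma+\int_0^c\frac{1+\xi}{r_\theta(z)}\,\bar P(z)\,\d z-q\log r_\theta(c),\qquad c=c(P).
\]
Subtract the same expression with $S_\zeta$ and $S_\zeta(c)$ in place of $\bar P$ and $q$, and use $S_\zeta(z)\,\d z=(1+\zeta z)\,\d G_\zeta(z)$. This gives
\begin{equation}\label{eq:decomp}
 \LL(\theta;P)=\mathcal M_{\zeta,c}(\theta)+\int_0^c\frac{1+\xi}{r_\theta(z)}\{\bar P(z)-S_\zeta(z)\}\,\d z+\{S_\zeta(c)-q\}\log r_\theta(c),
\end{equation}
where the last term is absent if $q=0$, and
\[
 \mathcal M_{\zeta,c}(\theta)=\int_0^c\Bigl\{\log r_\theta(z)+\frac{1+\zeta z}{r_\theta(z)}\Bigr\}\,\d G_\zeta(z).
\]
For $\theta$ in a compact subset of $\mathcal O$ and $z\le c_n$, the function $(1+\xi)/r_\theta(z)$ and its first two $\theta$-derivatives are bounded by $C/(1+z)$. Hence $\LL(\cdot\,;P_n)$ converges to $\mathcal M_{\zeta,c_0}=\LL(\cdot\,;G_\zeta)$ locally uniformly on $\mathcal O$, together with two derivatives.

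The map $r\mapsto\log r+r_0/r$ has its unique minimum at $r_0$, with second derivative $r_0^{-2}$ there. So if $q>0$ or $\zeta>0$, then $(1,\zeta)$ is the unique minimizer of $\mathcal M_{\zeta,c_0}$ on $\mathcal O$, and the Hessian at this point is $I_q(\zeta)$. In the same case $\nabla\mathcal M_{\zeta_n,c_n}(1,\zeta_n)=0$, and~\eqref{eq:decomp} with $\zeta_n$ in place of $\zeta$ gives
\begin{equation}\label{eq:grad}
 \nabla\LL((1,\zeta_n);P_n)=O(d_n).
\end{equation}

\emph{Step 2: compactness.} Let $\bar\xi=\max_\Xi|\xi|$. By Step~1 the infima of the criteria are bounded above. We show that each sublevel set of $\LL(\cdot\,;P_n)$ eventually lies in a fixed compact subset of $\Theta$ if $q=0$, and of $\mathcal O$ if $q>0$. Existence of minimizers then follows from lower semicontinuity.

Let $q=0$. Then $\LL\ge\log\sigma$, which bounds $\sigma$ from above. Next, $\ell_\theta(z)=\log\sigma+\int_0^{z/\sigma}(1+\xi)/(1+\xi y)\,\d y$ whenever it is finite. The integrand is positive, and for $y\ge1$ it decreases in $\xi$. So, for $\sigma<\delta$,
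\[
 \LL(\theta;P_n)\ge\log\sigma+\bar P_n(\delta)\Bigl(1+\frac1{\bar\xi}\Bigr)\log\frac{1+\bar\xi\delta/\sigma}{1+\bar\xi}.
\]
Choose $\delta>0$ with $S_\zeta(\delta)(1+1/\bar\xi)>1$. The bound then tends to infinity as $\sigma\to0$, uniformly in large $n$.

Let $q>0$. Let $P_n'$ be the law of $z\wedge c_n$ under $P_n$, minus a point mass $q$ at $c_n$. This is a nonnegative measure of mass $1-q$, and by~\eqref{eq:ell},
\[
 \LL(\theta;P_n)\ge\int\log r_\theta\,\d P_n'+q\Lambda_\theta(c_n).
\]
The measures $P_n'$ converge weakly to the restriction of $G_\zeta$ to $[0,c_0]$, which has no atoms. So there is $\delta>0$ such that $P_n'$ eventually has mass at most $q/(4\bar\xi)$ outside $[\delta c_n,(1-\delta)c_n]$. Let $r_->0$ and $r_+$ be the minimum and maximum of the affine function $r_\theta$ on $[0,c_n]$. On the smaller interval $r_\theta\ge\delta r_+$. Moreover, $\Lambda_\theta(c_n)$ is at least $c_n/r_+$ and at least $\bar\xi^{-1}\log(1+\bar\xi c_n/r_-)$. Therefore
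\[
 \LL(\theta;P_n)\ge\Bigl[\frac{qc_n}{2r_+}-\log_+\frac1{\delta r_+}\Bigr]+\frac q{4\bar\xi}\Bigl[2\log\Bigl(1+\frac{\bar\xi c_n}{r_-}\Bigr)-\log_+\frac1{r_-}\Bigr].
\]
The first bracket is bounded below, and the second tends to infinity as $r_-\to0$, both uniformly in large $n$. Also $\LL(\theta;P_n)\ge(1-q)\log r_-$ and $r_+\le r_-+\bar\xi c_n$. On a sublevel set, $r_-$ and $r_+$ are thus bounded away from zero and infinity, as required.

\emph{Step 3: proof of (a).} For $q>0$, part~(a) follows from Steps~1 and~2. Let $q=0$ and pass to a subsequence with $\theta_n\to\theta^*=(\sigma^*,\xi^*)$. Since $\Xi\subset(-1,\infty)$, the function $\ell_\theta(z)\ge\log\sigma$ is jointly continuous with values in $(-\infty,\infty]$. Skorokhod's representation and Fatou's lemma give $\LL(\theta^*;G_\zeta)\le\liminf\LL(\theta_n;P_n)$. With Step~1 we get
\begin{equation}\label{eq:limopt}
 \LL(\theta^*;G_\zeta)\le\LL(\theta;G_\zeta)\qquad\text{for all }\theta\in\Theta\text{ with }\xi\ge0.
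\end{equation}
Here the case $\xi=0$ follows by letting $\xi\downarrow0$ in $\ell_\theta(z)\le\log\sigma+(1+\xi)z/\sigma$. If $\zeta\ge0$, take $\theta=(1,\zeta)$. The Kullback--Leibler divergence of the GPD with parameter $\theta^*$ from $G_\zeta$ is then zero, so $\theta^*=(1,\zeta)$.

\emph{Step 4: proof of (b).} By Step~1, the criterion is eventually strictly convex on a fixed ball around $(1,\zeta)$. By~(a), the interior of this ball eventually contains all minimizers. So $\theta_n$ is unique and the gradient of the criterion vanishes there. Integrating the Hessian along the segment from $(1,\zeta_n)$ to $\theta_n$ and using~\eqref{eq:grad} gives the expansion.

\emph{Step 5: proof of (c).} The function $r_{\theta_n}$ is positive at the largest support point of $P_n$, and the scales are bounded. Hence every limit point $\theta^*$ has $\xi^*\ge0$. Let $\mu=1/(1-\zeta)$ be the mean of $G_\zeta$, and let $f=\exp(\ell_{(\mu,0)}-\ell_{\theta^*})$. This likelihood ratio is convex, because $\ell_{(\mu,0)}$ is affine and $\ell_{\theta^*}$ is concave. Its integral against the exponential law with mean $\mu$ is one. As $\log S_\zeta$ is concave, $S_\zeta(z)-e^{-z/\mu}$ changes sign once, from positive to negative, at some $z_0$, and it integrates to zero. Therefore
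\[
 \int(f-1)\,\d G_\zeta=\int_0^\infty\{f'(z)-f'(z_0)\}\{S_\zeta(z)-e^{-z/\mu}\}\,\d z\le0 .
\]
On the other hand, \eqref{eq:limopt} with $\theta=(\mu,0)$ says that $\int\log f\,\d G_\zeta\ge0$. Since $\log f\le f-1$ with equality only at $f=1$, we have $f=1$ on the support of $G_\zeta$. This forces $\theta^*=(\mu,0)$.
\end{proof}

\subsection{Other results}\label{app:other}

In this section $t$ is a free variable and $U_x(t)=Q_x(1-1/t)$.

\begin{lemma}[The approximation error vanishes]\label{lem:A}
Under Assumptions~\ref{ass:doa} and~\ref{ass:lip}, $A(t)\to0$. For fixed $v_0>0$ and large $t$, we have $|D_{x,t}-H_{\xi(x)}|\le CA(t)$ on $[v_0,2]$ for all $x\in\X$.
\end{lemma}

\begin{proof}
The functions $D_{x,t}$ are monotone and the $H_{\xi(x)}$ are equicontinuous on $[v_0,2]$. So the convergence in Assumption~\ref{ass:doa} is uniform on $\X\times[v_0,2]$. Let $\delta_x(t)=U_x(2t)-U_x(t)$. The ratios
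\[
 \frac{\delta_x(t)}{a_x(t)}=D_{x,t}(1/2),\qquad\frac{\delta_x(2t)}{\delta_x(t)}=\frac{D_{x,t}(1/4)-D_{x,t}(1/2)}{D_{x,t}(1/2)}
\]
are bounded by some $M\ge2$ for all $x$ and all large $t$. Summing increments gives $D_{x,t}(2^{-j})\le M^{j+1}$ for $j\ge1$. Thus $0\le\phi(D_{x,t}(v))\le C\{1+\log(1/v)\}$ for $v\le1$, and the same bound holds for $H_{\xi(x)}$. For $v_0\le1/2$, the range $v<v_0$ therefore contributes at most $C/\log(1/v_0)$ to~\eqref{eq:A}. Letting $t\to\infty$ and then $v_0\to0$ proves the first claim. The second holds because $\phi^{-1}$ is Lipschitz on bounded sets.
\end{proof}

The hypotheses of \citet[Theorem~1]{gte} include the following. The $F_x$ are continuous and strictly increasing, and
\begin{equation}\label{eq:gte}
 U_x(t)=c_*(x)\,t^{\xi(x)}\exp\int_1^t\frac{\alpha_x(y)}y\,\d y ,
\end{equation}
where $\xi>0$, $\alpha_x(y)\to0$ as $y\to\infty$, and $\xi$, $\log c_*$ and $\alpha_\cdot(y)$ are Lipschitz on $\X$, uniformly in $y$. The threshold satisfies $\sup_x|\hat Q_x(\tau_n)/Q_x(\tau_n)-1|\toP0$, which is the form in which their Assumption~2 enters their proof. At the point of interest, the expected leaf diameter is $O(s^{-2\gamma})$ for some $\gamma>0$.

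\begin{lemma}[The heavy-tailed model]\label{lem:gte}
These hypotheses imply Assumptions~\ref{ass:doa}--\ref{ass:leaf}, with $a_x(t)=\xi(x)U_x(t)$ and with $\X_0$ consisting of the point of interest. Moreover, \eqref{eq:gte} implies~\eqref{eq:Flip} with $\nu=1$.
\end{lemma}

\begin{proof}
By compactness and equicontinuity, $\min\xi>0$ and $\alpha_x(y)\to0$ uniformly in $x$. So $U_x(t/v)/U_x(t)\to v^{-\xi(x)}$ uniformly in $x$, which gives Assumption~\ref{ass:doa}. It also shows that, for each $\varepsilon\in(0,1)$ and with probability tending to one, $\hat Q_x(\tau_n)$ lies between the quantiles $Q_x(1-(1\pm\varepsilon)k/n)$ for all $x$. This is Assumption~\ref{ass:thr} for some $\eta_n\to0$. Taking logarithms in~\eqref{eq:gte} gives
\begin{equation}\label{eq:logU}
 |\log U_x(t)-\log U_y(t)|\le C\|x-y\|\log t,\qquad t\ge2,
\end{equation}
and hence Assumption~\ref{ass:lip}. Assumption~\ref{ass:leaf} follows from Markov's inequality.

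For the last claim, choose $t_0\ge2$ such that $\log U_x$, as a function of $\log t$, has slope at least $\min\xi/2$ for all $x$ and $t\ge t_0$. For all large $t$ and all $x,y$ there is $t'\ge t_0$ with $U_y(t')=U_x(t)$. Applying~\eqref{eq:logU} at $t_*=\min(t,t')$ gives $|\log(t/t')|\le C\|x-y\|\log t_*$. With $\tau=1-1/t$ we obtain
\[
 |F_y(Q_x(\tau))-\tau|=\Bigl|\frac1t-\frac1{t'}\Bigr|\le\frac{|\log(t/t')|}{t_*}\le C\|x-y\| .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Athey et~al.(2019)]{atw}
S.~Athey, J.~Tibshirani and S.~Wager. Generalized random forests. \emph{Annals of Statistics}, 47:1148--1178, 2019.

\bibitem[Balkema and de~Haan(1974)]{balkema}
A.~A. Balkema and L.~de~Haan. Residual life time at great age. \emph{Annals of Probability}, 2:792--804, 1974.

\bibitem[Beirlant and Goegebeur(2004)]{bg}
J.~Beirlant and Y.~Goegebeur. Local polynomial maximum likelihood estimation for Pareto-type distributions. \emph{Journal of Multivariate Analysis}, 89:97--118, 2004.

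\bibitem[Bhattacharya et~al.(2019)]{bks}
S.~Bhattacharya, M.~Kallitsis and S.~Stoev. Data-adaptive trimming of the Hill estimator and detection of outliers in the extremes of heavy-tailed data. \emph{Electronic Journal of Statistics}, 13:1872--1925, 2019.

\bibitem[Bladt and Lemvig(2026)]{bl}
M.~Bladt and R.~F. Lemvig. Consistency of honest decision trees and random forests. arXiv:2601.14991, 2026.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Daouia et~al.(2013)]{dgg}
A.~Daouia, L.~Gardes and S.~Girard. On kernel smoothing for extremal quantile regression. \emph{Bernoulli}, 19:2557--2589, 2013.

\bibitem[de~Haan and Ferreira(2006)]{dhf}
L.~de~Haan and A.~Ferreira. \emph{Extreme Value Theory: An Introduction}. Springer, 2006.

\bibitem[Dombry et~al.(2023)]{dpr}
C.~Dombry, S.~A. Padoan and S.~Rizzelli. Asymptotic theory for Bayesian inference and prediction: from the ordinary to a conditional Peaks-Over-Threshold method. arXiv:2310.06720, 2023.

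\bibitem[Drees et~al.(2004)]{drees}
H.~Drees, A.~Ferreira and L.~de~Haan. On maximum likelihood estimation of the extreme value index. \emph{Annals of Applied Probability}, 14:1179--1201, 2004.

\bibitem[Engelke et~al.(2026)]{egs}
S.~Engelke, N.~Gnecco and A.~Sabourin. Extrapolation in statistical learning with extreme value theory. arXiv:2605.01909, 2026.

\bibitem[Farkas et~al.(2024)]{farkas}
S.~Farkas, A.~Heranval, O.~Lopez and M.~Thomas. Generalized Pareto regression trees for extreme event analysis. \emph{Extremes}, 27:437--477, 2024.

\bibitem[Gnecco et~al.(2024)]{gte}
N.~Gnecco, E.~M. Terefe and S.~Engelke. Extremal random forests. \emph{Journal of the American Statistical Association}, 119:3059--3072, 2024. Numbering refers to the revised version of arXiv:2201.12865.

\bibitem[Hoeffding(1948)]{hoeffding48}
W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics}, 19:293--325, 1948.

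\bibitem[Hoeffding(1963)]{hoeffding63}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Lin and Jeon(2006)]{lj}
Y.~Lin and Y.~Jeon. Random forests and adaptive nearest neighbors. \emph{Journal of the American Statistical Association}, 101:578--590, 2006.

\bibitem[Meinshausen(2006)]{meinshausen}
N.~Meinshausen. Quantile regression forests. \emph{Journal of Machine Learning Research}, 7:983--999, 2006.

\bibitem[Pickands(1975)]{pickands}
J.~Pickands. Statistical inference using extreme order statistics. \emph{Annals of Statistics}, 3:119--131, 1975.

\bibitem[Qiu et~al.(2026)]{qyy}
R.~Qiu, F.~Yao and Z.~Yu. Metric conformal prediction via the conditional expected local radius. arXiv:2610.31336, 2026.

\bibitem[Vidagbandji et~al.(2026)]{vida}
L.~M. Vidagbandji, A.~Berred, C.~Bertelle and L.~Amanton. Existence and consistency of weighted maximum likelihood estimator for extreme quantile regression. arXiv:2610.07344, 2026.

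\bibitem[Wager and Athey(2018)]{wa}
S.~Wager and S.~Athey. Estimation and inference of heterogeneous treatment effects using random forests. \emph{Journal of the American Statistical Association}, 113:1228--1242, 2018.

\bibitem[Wang and Xiao(2020)]{wx}
Y.~Wang and Z.~Xiao. Estimation and inference about tail features with tail censored data. arXiv:2002.09982, 2020.

\bibitem[Yoshida(2023)]{yoshida}
T.~Yoshida. Asymptotic theory for extreme value generalized additive models. arXiv:2303.02402, 2023.

\bibitem[Zhou(2009)]{zhou}
C.~Zhou. Existence and consistency of the maximum likelihood estimator for the extreme value index. \emph{Journal of Multivariate Analysis}, 100:794--815, 2009.

\end{thebibliography}
\end{document}
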